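\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mtry}{m_{\mathrm{try}}}
\newcommand{\HH}{H_{\boldsymbol\Lambda}}

\title{The Exact Rate of Random Forests\\ for Time Series with Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
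\maketitle
\vspace{-1.8cm}

\begin{abstract}
In this paper, we determine how much of the past of a time series a random forest can exploit. We analyse the greedy forest with random weights (RF-RW), and the bootstrap forest, with no sample splitting, balance constraint or assumption on the splits. For Gaussian ARMA processes with a moving average part, and for a class of nonlinear additive autoregressions of infinite order, the excess forecasting risk is $\eta^{2+o(1)}$, where $\eta$ solves $\sum_j\log_+(a_j/\eta)=\log(T/k)$. Here $a_j$ is the strength of lag $j$, and the node size $k$ may be any power $T^c$ with $0<c<1$. The result holds for any number of lags between $\log T$ and a power of $T$, any number of trees, and any fixed fraction of candidate features. For an MA(1) process with coefficient $\vartheta$, the risk is $\exp[-\{8\log(1/|\vartheta|)\log(T/k)\}^{1/2}\{1+o(1)\}]$. In the exponent, therefore, superfluous lags cost nothing, a greedy tree matches the best tree, and averaging over the weights gains nothing, although other forests do gain from averaging. No splitting rule makes the bias polynomially small. With only $s\geq2$ active lags, suitably tuned RF-RW attains the oracle tree rate $T^{-2/(s+2)+o(1)}$.
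\end{abstract}

\section{Introduction}\label{sec:intro}

The conditional mean of a time series often depends on its entire past. This is so for a moving average of order one, and for a Gaussian autoregression observed with noise. A forecaster who does not know the order usually supplies many lags to a flexible method and lets it choose among them. Random Forests \citep{Breiman2001} are a common choice, and several versions have been designed for dependent data. \citet{Goehry2023} resample blocks of observations. \citet{Zhang2025} keep the whole series and give each tree independent random weights, a method they call RF-RW. In their simulations its error barely changes as the number of lags grows to 50, which leads them to suggest that it may ease the curse of dimensionality. They also point out that their bounds cannot distinguish a forest from one tree. This raises two questions. How accurately can the forest forecast when it is given as many lags as it wants? How much of that accuracy comes from averaging?

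The available time series theory does not answer them. \citet{Davis2020} and \citet{Shiraishi2024} prove consistency for a fixed number of lags, for trees that are required to make balanced splits and to use every feature with positive probability. The high-dimensional results of \citet{Chen2024} and \citet{Zhang2025} assume a sparse signal, and assume that the population split criterion prefers the informative features. In addition, Assumption 3.1(i) of \citet{Zhang2025} places the density of the $p$ features within a constant factor $\zeta$ of a product density. For lags of one stationary series this can hold for all $p$ only if the series is independent. Indeed, the relative entropy of $p$ consecutive values with respect to the product of their marginals is superadditive in $p$, and the assumption bounds it by $\log\zeta$.

More is known for independent observations. Greedy trees are consistent for additive models \citep{Scornet2015}, with a logarithmic rate under arbitrary dependence among the features \citep{Klusowski2024}. Polynomial rates hold under a sufficient impurity decrease condition \citep{Chi2022}, which \citet{Mazumder2023} verify for certain additive models when the joint density is bounded above and below. Under such conditions and further structural ones, \citet{Xu2026} obtain minimax pointwise rates up to logarithms. \citet{Mei2026} show that population midpoint splitting balances the informative coordinates of a sparse model with independent uniform features. In the other direction, \citet{Tan2022} use rate-distortion theory to bound the risk of a single honest tree from below, allowing for decaying coefficients. Such bounds do not pass to forests, whose bias can be of smaller order than that of their trees \citep{Arlot2014}.

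In this paper, we prove matching upper and lower bounds on the logarithm of the risk of RF-RW for series with infinite, geometrically fading memory. To our knowledge, no such result was available for a greedy forest on dependent data. The upper bound shows that greedy splitting allocates its splits among correlated lags almost as well as an oracle. The lower bound concerns the whole ensemble and is deduced from the upper bound: trees that allocate their splits so efficiently share a common bias, which averaging cannot remove. Both rest on estimates for the law of the past conditioned on a box, with constants that depend neither on the box nor on the number of lags. Rates slower than every power of the sample size are familiar in infinite-dimensional nonparametric regression \citep{Mas2012,Hong2020}. Here such a rate holds for each fixed process, even a linear one with a single coefficient.

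Section \ref{sec:method} recalls the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} describes their limits. All proofs are in the Supplementary Material that follows.

\section{Random Forests by Random Weights}\label{sec:method}

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary real series, and put $Z_t=F(Y_t)$ for a continuous, strictly increasing function $F$. Trees only compare features with thresholds, so the algorithm does not need to know $F$. Write
\[
X_t=(Z_{t-1},Z_{t-2},\ldots),\qquad f(X_t)=\E(Y_t\mid X_t).
\]
We observe $Y_t$ and the first $p$ coordinates of $X_t$ for $t=1,\ldots,T$. The following is the algorithm of \citet{Zhang2025}.

\begin{algo}[RF-RW, with parameters $B$, $k\geq2$ and $\mtry$]\label{alg}
Grow each of $B$ trees as follows, and average their predictions.
\begin{enumerate}
\item Draw i.i.d.\ weights $\omega_1,\ldots,\omega_T$, independently of the data, from a fixed sub-exponential law on $[0,\infty)$ with mean one.
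\item At each node holding at least $k$ observations, draw $\mtry$ of the $p$ lags uniformly without replacement. Among the splits along these lags that leave data in both children, take one that minimizes the weighted residual sum of squares.
\item In each leaf, predict the weighted mean of the responses, with $0/0=0$.
\end{enumerate}
\end{algo}

Ties, and the position of a threshold between two consecutive observations, may be settled by any measurable rule based on the data and the weights.

Let $X=(X^{(1)},X^{(2)},\ldots)$ be an independent copy of $X_1$, let $\mu$ be its law, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A \emph{box} is a product $A=\prod_jA_j$ of intervals that restricts finitely many coordinates. For a partition $\Lambda$ into boxes, $T_\Lambda$ is the fitted tree, and the \emph{population tree} $T^*_\Lambda$ equals $\E\{f(X)\mid X\in A\}$ on each leaf $A$. For $\boldsymbol\Lambda=(\Lambda_1,\ldots,\Lambda_B)$, the forest and the \emph{population forest} are
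\[
\HH=\frac1B\sum_{b=1}^BT_{\Lambda_b},\qquad \HH^*=\frac1B\sum_{b=1}^BT^*_{\Lambda_b}.
\]
The excess mean squared forecast error at $X$ is $\E\|\HH-f\|^2$. We refer to $\|\HH^*-f\|$ as the bias.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

Our assumptions concern the series only. The letters $c$ and $C$ denote positive constants.

\begin{assumption}\label{ass}
We have $f(x)=f_0+\sum_{j\geq1}f_j(x^{(j)})$, where $f_0$ is a constant, $f_j(0)=0$, and $f_j$ is Lipschitz with constant $a_j\leq Ce^{-cj}$. The $a_j$ are not all zero, and one of the following holds.
\begin{enumerate}
\item (Gaussian ARMA). The series $Z_t=Y_t$ is a centred Gaussian ARMA process whose two polynomials have no common zero and no zero in the closed unit disc. Here $f_j(z)=\phi_jz$ and $a_j=|\phi_j|$, where the $\phi_j$ are the AR($\infty$) coefficients.
\item (Nonlinear autoregression). The variable $Y_t$ is sub-exponential and $Z_t\in(0,1)$. The conditional density $h(z\mid x)$ of $Z_t$ given $X_t=x$ is positive and satisfies
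\begin{equation}\label{eq:h}
|\log h(z\mid x)-\log h(z'\mid x')|\leq C|z-z'|+C\sum_{j\geq1}e^{-cj}|x^{(j)}-x'^{(j)}|.
\end{equation}
Each $f_j$ is piecewise monotone with at most $C$ pieces, and $|f_j'|\geq ca_j$ almost everywhere.
\end{enumerate}
\end{assumption}

Neither case requires the dependence to be small. Case (ii) allows non-monotone components and heteroscedastic errors. For an example, let $Y_t=f(X_t)+\epsilon_t$ with standard logistic innovations, and let $F$ be their distribution function. Then $h(z\mid x)=e^{f(x)}/\{z+(1-z)e^{f(x)}\}^2$, which satisfies \eqref{eq:h} because $f$ is bounded.

For $x>0$ and $N>1$, define $Q(x)$, $R(x)$ and $\eta_N$ by
\begin{equation}\label{eq:eta}
Q(x)=\{j:a_j>x\},\qquad R(x)=\sum_{j\in Q(x)}\log(a_j/x),\qquad R(\eta_N)=\log N.
\end{equation}
This is the reverse water-filling equation of rate-distortion theory \citep{Cover2006}. Resolving $f_j$ to accuracy $x$ takes about $a_j/x$ intervals, so $\eta_N$ is the accuracy that a well-chosen grid with $N$ cells could reach.

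\begin{definition}[Geometric memory]
The series has \emph{geometric memory} if, for some $C$, every interval $(x/C,x]$ with $0<x\leq1/C$ contains some $a_j$.
\end{definition}

Under Assumption \ref{ass}, geometric memory gives
\begin{equation}\label{eq:orders}
|Q(x)|\asymp\log(1/x)\quad(x\to0),\qquad \log(1/\eta_N)\asymp(\log N)^{1/2}\quad(N\to\infty).
\end{equation}
Every process in case (i) with a moving average part has geometric memory. Indeed, partial fractions give $\phi_j=j^m\rho^j\{\sum_{l=1}^rc_lz_l^j+o(1)\}$ for some $m\geq0$, $\rho\in(0,1)$, nonzero $c_l$ and distinct $z_l$ of modulus one. Since Vandermonde matrices are invertible, $\max_{0\leq i<r}a_{j+i}\asymp j^m\rho^j$.

\subsection{Exact rate of RF-RW under infinite memory}\label{sec:main}

The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and that the memory is geometric. Fix $c_0\in(0,1)$, and run Algorithm \ref{alg} with any $B\geq1$ and
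\[
\log T\leq p\leq T^{1/c_0},\qquad \mtry\geq c_0p,\qquad 2\leq k\leq T^{1-c_0}.
\]
Put $\eta=\eta_{T/k}$. There is a constant $C$ such that the following hold for all large $T$.
\begin{enumerate}
\item The population forest and each of its trees satisfy
\[
\eta^2e^{-C(\log T)^{1/3}}\leq\E\|\HH^*-f\|^2\leq\E\|T^*_\Lambda-f\|^2\leq\eta^2e^{C(\log\log T)^3}.
\]
\item If $\log k/(\log T)^{1/2}\to\infty$, the same bounds hold for $\HH$ and $T_\Lambda$. In particular,
\[
\E\|\HH-f\|^2=\eta^{2+o(1)}.
\]
\end{enumerate}
\end{theorem}

If $a_j\asymp e^{-\lambda j}$, then $R(x)\sim\log^2(1/x)/(2\lambda)$, and part (ii) reads
\begin{equation}\label{eq:MA}
\E\|\HH-f\|^2=\exp\Big[-\{1+o(1)\}\sqrt{8\lambda\log(T/k)}\Big].
\end{equation}
This covers $Y_t=\epsilon_t+\vartheta\epsilon_{t-1}$ with Gaussian innovations and $0<|\vartheta|<1$, for which $\lambda=\log(1/|\vartheta|)$. The parametric rate in that model is $1/T$.

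The leading constant in \eqref{eq:MA} does not involve $p$, $B$, $\mtry$ or the law of the weights. Both choices $\mtry=p/3$ and $\mtry=p$ of \citet{Zhang2025} are covered, as are their regime $\liminf p/T>0$ and their suggested node size $k=\lfloor T^c\rfloor$. The choice $k=\lceil\exp\{(\log T)^{2/3}\}\rceil$ requires no knowledge of the series and gives the risk $\eta_T^{2+o(1)}$. By Theorem \ref{thm:any} below, no tree with at most $T$ leaves has a better exponent.

\begin{remark}\label{rem:boot}
The weights $\omega_t=1$, which give a forest without resampling, are allowed. Theorems \ref{thm:main} and \ref{thm:finite} also hold for the multinomial weights of the ordinary bootstrap, with node sizes counted in either the original or the bootstrap sample; see the end of Section \ref{app:lemmas}. Thus resampling the pairs $(X_t,Y_t)$ does not harm the exponent, and replacing it by random weights does not improve it.
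\end{remark}

\subsection{Oracle rate of RF-RW under finite memory}\label{sec:finite}

When only finitely many lags matter, the others can still be correlated with the response, and the trees may split on them. The next result bounds the cost.

\begin{theorem}\label{thm:finite}
Suppose that Assumption \ref{ass} holds and that exactly $s\geq2$ of the $a_j$ are nonzero. Let the $p\leq T^{1/c_0}$ lags include these, and take $\mtry=p$ and $k=\lceil T^{2/(s+2)}\exp\{(\log\log T)^2\}\rceil$. Then, for any $B\geq1$ and all large $T$,
\[
\E\|\HH-f\|^2\leq T^{-2/(s+2)}e^{C(\log\log T)^3}.
\]
\end{theorem}

The exponent $2/(s+2)$ is that of an oracle honest tree that is given independent observations and told the active features \citep{Tan2022}. Theorem \ref{thm:finite} thus establishes, for the present models, the tolerance of superfluous lags observed by \citet{Zhang2025}.

\subsection{The averaging effect for general forests}\label{sec:any}

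We next separate the limitations of Algorithm \ref{alg} from those of all forests.

\begin{theorem}\label{thm:any}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item For any $B$ and any partitions $\Lambda_1,\ldots,\Lambda_B$, each into at most $N$ boxes with $N\geq2$,
\[
\min_b\|T^*_{\Lambda_b}-f\|^2\geq c\eta_N^2,\qquad \|\HH^*-f\|^2\geq c\eta_N^4.
\]
\item Suppose that the memory is geometric, $p\leq T^{1/c_0}$, $k\leq T/2$ and $\log k/(\log T)^{1/2}\to\infty$. Replace step (ii) of Algorithm \ref{alg} by any rule producing trees of depth at most $(\log T)^2$ with at least $k$ observations in each leaf. Then $\E\|\HH-f\|^2\geq c\eta_{T/k}^4$ for large $T$.
\item In the Gaussian case with geometric memory, for every large $N$ there is a forest with at most $N$ leaves per tree such that $\|\HH^*-f\|^2\leq\eta_{N^2}^2(\log N)^C$.
\end{enumerate}
\end{theorem}

The single-tree bound in (i) is the counterpart, for dependent lags, of the bound of \citet{Tan2022}. The bound for forests follows from it by the Cauchy--Schwarz inequality. If infinitely many $a_j$ are nonzero, then $\eta_N\geq c_sN^{-1/s}$ for every $s$, so no population forest has a polynomial rate.

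For the MA(1) process, write the squared bias as $\exp\{-\gamma(\lambda\log N)^{1/2}\}$. Up to $o(1)$, the best tree and RF-RW with $N=T/k$ both have $\gamma=2\sqrt2$, while the best forest has $4\leq\gamma\leq4\sqrt2$. Averaging can therefore improve the exponent, but the randomness in Algorithm \ref{alg} does not achieve this.

\section{Discussion}\label{sec:discussion}

For the series considered here, a greedy forest copes with polynomially many superfluous lags and essentially finds the best possible tree. Its accuracy is limited by its use of boxes in the raw lags, and a single moving average term is enough to rule out a polynomial rate. This suggests supplying filtered features. For the MA(1) process, for instance, $f$ is one exponentially weighted sum of past values.

Several cases remain open. For very small node sizes, including fixed $k$, Theorem \ref{thm:main} describes the population forest but not the fitted one. Our proofs use additivity, and do not cover nonlinear autoregressions with Gaussian errors. The results are asymptotic, and the $o(1)$ terms vanish slowly. Finally, we have not determined the best exponent $\gamma$ over all forests.

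\newpage
\appendix
\section*{\centering Supplementary Material}

Section \ref{app:lemmas} studies the law of the past on a box, the population split criterion and its empirical version. Section \ref{app:main} proves Theorem \ref{thm:main}, and Section \ref{app:rest} proves Theorems \ref{thm:finite} and \ref{thm:any}.

Assumption \ref{ass} is in force throughout, and $T$ is large. Constants $c$ and $C$ depend only on the series, the law of the weights and $c_0$. The letter $L$ stands for a quantity $(\log T)^C$. All three may change from line to line. We put $\iota=\log\log T$ and write $f_j$ for $f_j(X^{(j)})$.

For a box $A$ with $\mu(A)>0$, let $\mu_A=\mu(\cdot\mid A)$. The symbols $\E_A$, $\var_A$, $\cov_A$ and the $L^r$ norm $\|\cdot\|_{A,r}$ refer to $\mu_A$. Define
\[
\sigma_j^2=\var_A(X^{(j)}),\qquad u_j=a_j\sigma_j,\qquad M=M(A)=\max_ju_j.
\]
The Lipschitz condition gives $\var_A(f_j)\leq u_j^2$.

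\section{Conditional laws on boxes and supporting lemmas}\label{app:lemmas}

\subsection{The past conditioned on a box}

\begin{lemma}\label{lem:box}
Let $\kappa(n)=e^{-c\sqrt n}$. The $\beta$-mixing coefficients of $(Y_t)$ satisfy $\beta(n)\leq C\kappa(n)$. Moreover, there is a non-atomic probability measure $\nu$ on the state space of $Z_t$ such that, for every box $A$ with $\mu(A)>0$ and all $i\neq j$:
\begin{enumerate}[label=(\alph*)]
\item $\sigma_j\leq C$, the density of $X^{(j)}$ under $\mu_A$ is at most $C/\sigma_j$, and $\|X^{(j)}-\E_AX^{(j)}\|_{A,4}\leq C\sigma_j$;
\item $\E_A\var_A(f_j\mid X^{(l)},\,l\neq j)\geq cu_j^2$;
\item $\|\E_A(f_i\mid X^{(j)})-\E_Af_i\|_{A,2}\leq Cu_i\min\{\sigma_j,\kappa(|i-j|)\}$;
\item $\mu(A)\leq\prod_{l\in S}(C\sigma_l)$ for every finite set $S$ of lags;
\item the width $w_j=\nu(A_j)$ satisfies $\max(w_j/\sigma_j,\sigma_j/w_j)\leq C\log\{e/\mu(A)\}$.
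\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the conditional density of $Z_t$ given the past is bounded. Hence $(X^{(l)})_{l\in S}$ has density at most $C^{|S|}/\mu(A)$ under $\mu_A$, and its differential entropy is at least $\log\mu(A)-|S|\log C$. This entropy is also at most $\sum_{l\in S}\log\{(2\pi e)^{1/2}\sigma_l\}$, which proves (d).

\emph{The nonlinear case.} Given the lags older than $j$, the joint density of $X^{(j)},\ldots,X^{(1)}$ is a product of $j$ factors $h$. By \eqref{eq:h}, its logarithm is $C$-Lipschitz in $x^{(j)}$. So under $\mu_A$, the conditional density of $X^{(j)}$ given all other coordinates is within a factor $e^{C|A_j|}$ of the uniform density on $A_j$. Thus $\sigma_j\asymp|A_j|$, and (a) and (e) hold with $\nu$ the Lebesgue measure. Part (b) holds because $f_j$ is monotone, with slope at least $ca_j$ in absolute value, on a subinterval of $A_j$ of length $c|A_j|$.

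Likewise, the law of $(X^{(i)},X^{(j)})$ under $\mu_A$ has density $1+O(|A_j|)$ with respect to the product of its marginals. The oscillation of $f_i$ on $A_i$ is at most $Cu_i$, so the left side of (c) is at most $Cu_i\sigma_j$.

For the other bound we use a coupling in the manner of \citet{Bressaud1999}. Fix the lags $l,l+1,\ldots$ and generate lags $l-1,\ldots,1$ in time order. By \eqref{eq:h}, under $\mu$ the log-densities of the generated lags for two different pasts differ by at most $C$. They differ by at most $Ce^{-cb}$ if the pasts agree in their $b$ most recent entries. Conditioning on $A$ at most doubles these bounds, which hold for every $l$.

Couple two copies under $\mu_A$ in successive blocks of length $b$. Whatever has happened before, the next block can be made to agree with probability at least $c$. Once a block agrees, all later coordinates can be made to agree with probability at least $1-Ce^{-cb}$. With $b=\lceil\sqrt n\rceil$, the lags $l-n,\ldots,1$ therefore agree except with probability $Ce^{-c\sqrt n}$. When $A$ is the whole space, this bounds $\beta(n)$. In general it shows that a function of $X^{(i)}$ and a function of $X^{(j)}$ have covariance at most $Ce^{-c|i-j|^{1/2}}$ times the product of their oscillations. Apply this to $f_i$ and $\E_A(f_i\mid X^{(j)})$, whose covariance is the square of the left side of (c).

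\emph{The Gaussian case.} Geometric $\beta$-mixing is proved by \citet{Mokkadem1988}. Work with the first $n$ coordinates, where these include $i$, $j$ and all lags restricted by $A$. Let $\Gamma$ be their covariance matrix and $\Omega=\Gamma^{-1}$. Uniformly in $n$, the eigenvalues of $\Gamma$ lie in $[c,C]$ and $|\Gamma_{rl}|\leq Ce^{-c|r-l|}$.

Following \citet{Combes1973}, let $D$ be diagonal with entries $e^{\gamma|r-i|}$. For small $\gamma>0$, the Schur test gives $\|D\Gamma D^{-1}-\Gamma\|_{\rm op}\leq C\gamma$, and hence $\|D\Omega D^{-1}-\Omega\|_{\rm op}\leq C\gamma$. We can thus fix $\gamma$ so that, for all $i$, $r$ and $y\in\mathbb R^n$,
\begin{equation}\label{eq:CT}
y^\top D\Omega D^{-1}y\geq c|y|^2,\qquad |\Omega_{ri}|\leq Ce^{-\gamma|r-i|}.
\end{equation}
Both bounds pass to principal submatrices.

Call $\mu_A$, and its conditional laws given some coordinates, \emph{box laws}. Each is a Gaussian law restricted to a box, whose precision matrix $\Omega'$ is a principal submatrix of $\Omega$. We claim that under every box law
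\begin{equation}\label{eq:decay}
|\cov(X^{(i)},X^{(r)})|\leq Ce^{-\gamma|i-r|}.
\end{equation}
Replace the indicator of the box by $\exp\{-m\sum_rV_r(x^{(r)})\}$, where $V_r\geq0$ is smooth and convex, has a bounded second derivative, and vanishes exactly on the closure of $A_r$. Let $e^{-\Psi}$ be the resulting density, and let $\zeta_t$ be the stationary diffusion with generator $\nabla^2-\nabla\Psi\cdot\nabla$ and semigroup $P_t$. We use the covariance representation $\cov(\varphi,\psi)=\int_0^\infty\E(\nabla\varphi\cdot\nabla P_t\psi)\,dt$ \citep{Helffer1994,Bakry2014}. It gives
\[
\cov(X^{(i)},X^{(r)})=\int_0^\infty\E y_t^{(r)}\,dt,\qquad y_t=\partial\zeta_t/\partial\zeta_0^{(i)}.
\]
Here $dy_t/dt=-(\Omega'+G_t)y_t$, with $G_t$ diagonal and nonnegative. By \eqref{eq:CT}, $d|Dy_t|^2/dt\leq-2c|Dy_t|^2$. As $|Dy_0|=1$, we get $|y_t^{(r)}|\leq e^{-ct-\gamma|r-i|}$. Integrating and letting $m\to\infty$ proves \eqref{eq:decay}. In particular, all variances under box laws are at most $C$.

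The marginals of $\mu_A$ are log-concave. A log-concave law on the line with variance $\sigma^2$ has density at most $1/\sigma$ and fourth central moment at most $C\sigma^4$ \citep{Lovasz2007}. This proves (a). Such a law also satisfies the Poincar\'e inequality $\var(\psi)\leq12\sigma^2\E(\psi')^2$ \citep{Bobkov1999}.

Under a box law, $\psi(z)=\E(X^{(i)}\mid X^{(j)}=z)$ has derivative
\begin{equation}\label{eq:deriv}
\psi'(z)=-\sum_{r\neq j}\Omega_{jr}\cov(X^{(i)},X^{(r)}\mid X^{(j)}=z).
\end{equation}
By \eqref{eq:CT} and \eqref{eq:decay}, $|\psi'|\leq Ce^{-\gamma|i-j|/2}$. Hence, under every box law and for every ordered pair of lags, $|\cov(X^{(i)},X^{(j)})|\leq C\var(X^{(j)})e^{-\gamma|i-j|/2}$. Inserting this improved bound into \eqref{eq:deriv} gives
\[
|\psi'(z)|\leq C\var_A(X^{(i)}\mid X^{(j)}=z)\,e^{-\gamma|i-j|/4}.
\]
The conditional variance is at most $C$ and has mean at most $\sigma_i^2$. The Poincar\'e inequality now yields $\var_A\psi(X^{(j)})\leq C\sigma_i^2\sigma_j^2e^{-\gamma|i-j|/2}$, which implies (c).

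Given the other $n-1$ coordinates, $X^{(j)}$ has the law $N(\xi,1/\Omega_{jj})$ restricted to $A_j$, where $\xi=\xi_j$ is a linear form in those coordinates with $|\nabla\xi|\leq C$. Let $v\leq C$ be the variance of this restricted law. The derivative of its mean with respect to $\xi$ is $\Omega_{jj}v$. The inequality of \citet{Brascamp1976} gives $\var_A(\varphi)\leq\|\Gamma\|_{\rm op}\E_A|\nabla\varphi|^2$. Applied to the conditional mean, it shows that $\sigma_j^2\leq\E_Av+C\E_Av^2\leq C\E_Av$. Part (b) follows by martingale convergence as $n\to\infty$.

For (e), let $\nu$ be the Cauchy law and $z=\log\{e/\mu(A)\}$. By Gaussian tail bounds, the event $|X^{(j)}|+|\xi|\leq C\sqrt z$ has $\mu_A$-probability at least $1/2$. By (a), $A_j\cap[-C\sqrt z,C\sqrt z]$ then has length at least $c\sigma_j$, so $w_j\geq c\sigma_j/z$. On the same event, the mode of the restricted normal law is within $C\sqrt z$ of $\xi$. Its density is therefore comparable to its maximum on an interval of length $c\min(|A_j|,z^{-1/2})$. Hence $v\geq c\min(|A_j|^2,1/z)\geq cw_j^2/z$, and $\sigma_j^2\geq\E_Av$ completes the proof.
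\end{proof}

\begin{lemma}\label{lem:vol}
For every box with $\mu(A)>0$, we have $cM^2\leq\var_A(f)\leq(\sum_ju_j)^2\leq C$. If $N>1$ and $\mu(A)\geq1/(2N)$, then $M\geq c\eta_N$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:box}(a) and (b). Part (d), with $S=Q(CM)$ and $\sigma_j\leq M/a_j$, gives $R(CM)\leq\log(2N)\leq R(\eta_N/2)$. Thus $CM\geq\eta_N/2$.
\end{proof}

\subsection{Split criterion}

Split $A$ along lag $j$ into $A'$ and $A''$, and put $\pi=\mu_A(A')$. The square root of the population variance reduction is
\[
\Delta=\{\pi(1-\pi)\}^{1/2}|\E_{A'}f-\E_{A''}f|=\frac{|\cov_A(f,I_{A'})|}{\{\pi(1-\pi)\}^{1/2}},
\]
with $\Delta=0$ if $\pi\in\{0,1\}$. Let $\Delta_j$ be its supremum over thresholds. Dependence among the lags can cancel the effect of an important lag, and can make an unimportant lag attractive. The next lemma limits both possibilities.

\begin{lemma}\label{lem:split}
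For every box with $\mu(A)>0$, the following hold.
\begin{enumerate}
\item For every $j$, $\Delta_j\geq cu_j-CM\sigma_j^{1/2}$.
\item Some lag $j$ has $u_j\geq cM$ and $\Delta_j\geq cM$.
\item Suppose that a split along lag $j$ has $\Delta\geq\theta M$, where $0<\theta\leq1/2$. Then $\pi(1-\pi)\geq c\theta^6$. Moreover, either $u_j\geq\theta M/2$, or else $\sigma_j\geq c\theta^2$ and $u_i\geq c\theta M$ for some $i$ with $|i-j|\leq C\log^2(1/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi_{ij}=\E_A(f_i\mid X^{(j)})-\E_Af_i$ and $e_j=\sum_{i\neq j}\|\psi_{ij}\|_{A,2}$. Lemma \ref{lem:box}(c) and $\min(\sigma,\kappa)\leq(\sigma\kappa)^{1/2}$ give
\begin{equation}\label{eq:cross}
e_j\leq CM\sigma_j^{1/2},\qquad \sum_{i\neq j}|\cov_A(f_i,f_j)|\leq u_je_j\leq Cu_jM\sigma_j^{1/2}.
\end{equation}
As in \citet{Klusowski2024} and \citet{Mazumder2023}, we write $f_j$ as a mixture of step functions. With $\pi(z)=\mu_A(X^{(j)}>z)$,
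\begin{equation}\label{eq:steps}
\begin{split}
|\cov_A(f,f_j)|&=\Big|\int f_j'(z)\cov_A\{f,I(X^{(j)}>z)\}\,dz\Big|\\
&\leq a_j\Delta_j\int[\pi(z)\{1-\pi(z)\}]^{1/2}dz\leq Cu_j\Delta_j,
\end{split}
\end{equation}
where the last step uses the fourth moment bound. Since $\var_A(f_j)\geq cu_j^2$, part (i) follows from \eqref{eq:cross} and \eqref{eq:steps}.

For (ii), choose $j_*$ with $u_{j_*}=M$, and put $\chi_i=(1-|i-j_*|/r)_+$ for an integer $r\geq1$. We use a discrete form of the IMS localization formula \citep{Cycon1987}, which is checked by expanding the square:
\[
\cov_A\Big(f,\sum_i\chi_i^2f_i\Big)=\var_A\Big(\sum_i\chi_if_i\Big)+\frac12\sum_{i,l}(\chi_i-\chi_l)^2\cov_A(f_i,f_l).
\]
The variance is at least $cM^2$, by Lemma \ref{lem:box}(b) for the lag $j_*$. Also $|\cov_A(f_i,f_{i+n})|\leq CM^2\kappa(n)$ and $\sum_i(\chi_i-\chi_{i+n})^2\leq2n^2/r$, so the last term is at most $CM^2/r$ in absolute value. Taking $r$ to be a large constant, we find a lag $j$ with $\cov_A(f,f_j)\geq cM^2$. By \eqref{eq:cross} this covariance is at most $Cu_jM$, so $u_j\geq cM$. By \eqref{eq:steps}, $\Delta_j\geq cM$.

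For (iii), Lemma \ref{lem:box}(a) gives $\|\psi_{ij}\|_{A,4}\leq Cu_i$. Interpolating with part (c) gives $\|\psi_{ij}\|_{A,3}\leq Cu_i\kappa(|i-j|)^{1/3}$, so that $\|\sum_i\psi_{ij}\|_{A,3}\leq CM$. We may assume $\pi\leq1/2$. H\"older's inequality then gives $\Delta\leq CM\pi^{1/6}$, which is the first claim.

Next, $\Delta\leq\|\sum_i\psi_{ij}\|_{A,2}\leq u_j+e_j$. If $u_j<\theta M/2$, then $e_j\geq\theta M/2$, and \eqref{eq:cross} gives $\sigma_j\geq c\theta^2$. Finally,
\[
e_j\leq C\max_{|i-j|\leq r}u_i+CM\sum_{n>r}\kappa(n),
\]
and the second term is at most $\theta M/4$ for $r=C\log^2(1/\theta)$.
\end{proof}

\subsection{Concentration over boxes}

Let $p\leq T^{1/c_0}$ and $d=\lfloor(\log T)^2\rfloor$. Let $\mathcal A$ be the class of boxes that restrict at most $d$ lags, all among the first $p$. For the weights of one tree, let $\bar Y_A$ be the weighted mean response in $A$, and let $\hat\Delta$ be the weighted empirical version of $\Delta$. Algorithm \ref{alg} maximizes $\hat\Delta$. Write $\#A$ for the number of observations in $A$.

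The next lemma uses bracketing as in \citet{Wager2015}. For independent data, a bound on the same square-root scale appears in \citet{Xu2026}. Here windows of $p$ lags may overlap throughout the sample, so we use only the mixing of the scalar series.

\begin{lemma}\label{lem:conc}
There is an event $\mathcal E$, determined by the data and the weights, with $\pr(\mathcal E^c)\leq T^{-4}$, on which the following hold for all $A\in\mathcal A$ with $\mu(A)>0$.
\begin{enumerate}
\item For any $k_0\geq L$, $\#A\geq k_0$ implies $\mu(A)\geq k_0/(2T)$, and $\#A<k_0$ implies $\mu(A)\leq2k_0/T$.
\item $|\bar Y_A-\E_Af|\leq L\{T\mu(A)\}^{-1/2}$.
\item $|\hat\Delta-\Delta|\leq L\{T\mu(A)\}^{-1/2}$ for every split of $A$ whose children are in $\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=(\log T)^2$. Outside an event of probability $o(T^{-4})$, all $|Y_t|$ and $\omega_t$ with $1\leq t\leq T$ are at most $b$. We show that, outside another such event,
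\begin{equation}\label{eq:conc}
\Big|\frac1T\sum_{t=1}^TV_tI(X_t\in A)-\E\{V_1I(X_1\in A)\}\Big|\leq L\Big\{\Big(\frac{\mu(A)}T\Big)^{1/2}+\frac1T\Big\}
\end{equation}
for all $A\in\mathcal A$ and for $V_t=1$, $\omega_t$ and $\omega_tY_t$. We may truncate $\omega_t$ and $Y_t$ in $V_t$ at level $b$, since this changes the expectations by $o(1/T)$.

First fix a set $G$ depending on a set $S$ of at most $d$ lags. The variable $V_tI(X_t\in G)$ depends on $\omega_t$ and on the series at the times $I_t=t-(S\cup\{0\})$. Let $m=\lceil(\log T)^8\rceil$, and say that $t$ and $t'$ conflict if $I_t$ and $I_{t'}$ are at distance less than $m$. Each index conflicts with at most $2m(d+1)^2$ others. As in \citet{Janson2004}, colour $\{1,\ldots,T\}$ with at most $L$ colours so that indices of the same colour do not conflict.

For one colour, $\bigcup_tI_t$ consists of at most $T(d+1)$ clusters separated by gaps of at least $m$, and each cluster lies in a single $I_t$. The law of the series on this union is within total variation distance $T(d+1)\beta(m)$ of the product of its laws on the clusters. So is the product over $t$ of its laws on $I_t$. The summands of one colour may therefore be treated as independent, at a cost $\exp\{-c(\log T)^4\}$ in probability. Bernstein's inequality for each colour shows that \eqref{eq:conc} holds for $G$ except with probability $\exp\{-c(\log T)^4\}$.

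Now form a grid from the quantiles of $Z_t$ at multiples of $T^{-2}$. Each $A\in\mathcal A$ lies between two grid boxes $A^-\subseteq A^+$, restricting no other lags, with $\mu(A^+\setminus A^-)\leq2d/T^2$. There are at most $\exp\{C(\log T)^3\}$ sets of the forms $A^-$ and $A^+\setminus A^-$. A union bound over them, together with $|V_t|\leq b^2$, proves \eqref{eq:conc}.

Part (i) follows by taking $V_t=1$. For (ii), note that $\mu(A)(\E_Af)^2\leq b^2\mu(A)+1/T$, so $|\E_Af|\leq b+\{T\mu(A)\}^{-1/2}$. If $T\mu(A)\geq16L^2$, with $L$ as in \eqref{eq:conc}, divide the estimate for $\omega_tY_t$ by that for $\omega_t$. Otherwise use $|\bar Y_A|\leq b$ and enlarge $L$.

For (iii), let $\hat\mu(A)=T^{-1}\sum_t\omega_tI(X_t\in A)$. By \eqref{eq:conc}, $|\hat\mu^{1/2}-\mu^{1/2}|\leq LT^{-1/2}$ on $\mathcal A$. The number $\mu(A)^{1/2}\Delta$ is the Euclidean norm of the vector with entries $\mu(G)^{1/2}(\E_Gf-\E_Af)$, $G\in\{A',A''\}$, and similarly for $\hat\mu(A)^{1/2}\hat\Delta$. By (ii) and the bound $b$ on the responses, corresponding entries differ by at most $LT^{-1/2}$. Since $\hat\Delta\leq2b$, part (iii) follows.
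\end{proof}

The law of the weights is used below only through this lemma, and only with $\pr(\mathcal E^c)\leq T^{-2}$. Bootstrap weights are i.i.d.\ Poisson(1) weights conditioned on having sum $T$, an event of probability at least $cT^{-1/2}$. Part (i) also holds with $T\hat\mu(A)$ in place of $\#A$. This justifies Remark \ref{rem:boot}.

\section{Proofs of results in Section \ref{sec:main}}\label{app:main}

\subsection{The path of the test point}

By Lemma \ref{lem:box}(e), we can fix $\ell=C\log T$ such that $\sigma_j/\ell\leq w_j\leq\ell\sigma_j$ for all $j$ whenever $\mu(A)\geq T^{-2}$. Define
\[
W(A)=\max_ja_jw_j .
\]
For such boxes $W/\ell\leq M\leq\ell W$. The advantage of $W$ over $M$ is that it cannot increase from a node to its children.

\begin{lemma}\label{lem:path}
Let $p\leq T^{1/c_0}$, $\mtry\geq c_0p$ and $k\leq k_0\leq T/2$. Put $N_0=T/k_0$ and $\eta_0=\eta_{N_0}$, and suppose that
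\begin{equation}\label{eq:hyp}
k_0\eta_0^2\geq e^{\iota^2},\qquad Q(\eta_0e^{-\iota^2})\subseteq\{1,\ldots,p\}.
\end{equation}
Let $A_X$ be the leaf containing $X$ in one tree of Algorithm \ref{alg}.
\begin{enumerate}
\item If $k_0=k$, then $\E\|T_\Lambda-T_\Lambda^*\|^2\leq L/k$, and $\pr\{\mu(A_X)<z/N_0\}\leq4dz+2T^{-2}$ for $z>0$.
\item Let $\eta_0\leq x\leq\max_ja_j$ and $q=|Q(x\ell^{-8})|$. If $\mtry=p$, then
\[
\pr\{W(A_X)>x\}\leq2T^{-2}+\exp\{R(x)-\log N_0+Cq\iota^3\}.
\]
\item If the memory is geometric, the bound in (ii) holds for all $\mtry\geq c_0p$ after adding $Ce^{-q\iota^2}$ to its right side.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on data and weights in $\mathcal E$. Let $A^0\supset A^1\supset\cdots$ be the nodes containing $X$. At step $n$ we reveal the candidate lags at $A^n$, and then the child containing $X$. Given the earlier steps, the candidate set is uniform and $X$ is independent of it with law $\mu_{A^n}$. Let $\tau_0$ be the first $n$ with $\#A^n<k_0$ or $n=d$.

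\emph{Step 1: depth and estimation error.} For $n<\tau_0$ we have $\mu(A^n)\geq1/(2N_0)$, and so $M\geq c\eta_0$ by Lemma \ref{lem:vol}. By Lemma \ref{lem:conc}(iii) and \eqref{eq:hyp}, the chosen split satisfies
\begin{equation}\label{eq:greedy}
\Delta\geq\max_{j\text{ a candidate}}\Delta_j-Me^{-\iota^2/3}.
\end{equation}
Note that $e^{-\iota^2/3}$ is eventually smaller than every fixed power of $1/\ell$.

For each box, fix a lag as in Lemma \ref{lem:split}(ii). At $A^n$ it has $a_j\geq c\eta_0$, so it is among the first $p$. Call a step \emph{strong} if this lag is a candidate, which has conditional probability at least $c_0$. A strong step has $\Delta\geq cM$. By Lemma \ref{lem:split}(iii), each child then has at least a fixed fraction of the mass. There are thus at most $C\log T$ strong steps before $\tau_0$, and a binomial tail bound gives $\pr(\tau_0=d)\leq T^{-2}$.

Suppose that $k_0=k$, so that $A_X=A^{\tau_0}$ when $\tau_0<d$. For $n<\tau_0$, the conditional mean of $1/\mu(A^{n+1})$ is at most $2/\mu(A^n)\leq4N_0$. Summing over $n<d$ gives
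\[
\E\{I(\tau_0<d)/\mu(A_X)\}\leq4dN_0.
\]
Markov's inequality proves the second claim of (i). By Lemma \ref{lem:conc}(ii), the event $\mathcal E\cap\{\tau_0<d\}$ contributes at most $L/k$ to $\E\{T_\Lambda(X)-T^*_\Lambda(X)\}^2$. Its complement has probability at most $2T^{-2}$. It contributes at most $L/T$ by the Cauchy--Schwarz inequality, because $|T_\Lambda|\leq\max_t|Y_t|$ and $\E T_\Lambda^*(X)^4\leq\E f(X)^4$. This proves (i).

\emph{Step 2: the cost of useful splits.} Let $\tau$ be the smaller of $\tau_0$ and the first $n$ with $W(A^n)\leq x$. Call a step $n<\tau$ \emph{useful} if $\Delta\geq M\ell^{-6}$, and \emph{wasted} otherwise. Strong steps are useful. Let $V$ be the number of wasted steps.

Consider a useful split along lag $j$. Since $M\geq x/\ell$, Lemma \ref{lem:split}(iii) with $\theta=\ell^{-6}$ shows that $j$ is within distance $C\iota^2$ of $Q(x\ell^{-8})$. Hence at most $Cq\iota^2$ lags ever receive a useful split. The same lemma gives $\sigma_j\geq c\ell^{-12}\min(1,x/a_j)$, and shows that each child has at least a fraction $c\ell^{-36}$ of the mass. In either child, the density of $X^{(j)}$ is then at most $C\ell^{36}/\sigma_j$, so its standard deviation is at least $c\ell^{-36}\sigma_j$. Therefore both children have
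\begin{equation}\label{eq:width}
w_j\geq\ell^{-50}\min(1,x/a_j).
\end{equation}

Assign a number $\rho$ to each node, starting with $\rho=1$ at the root. At a useful split along lag $j$, divide $\rho$ between the children in proportion to their widths $w_j$. At a wasted split, divide it equally. For a given tree, the possible values of $A^\tau$ form a partition whose numbers $\rho$ sum to one. Hence
\begin{equation}\label{eq:kraft}
\E\{\rho(A^\tau)/\mu(A^\tau)\}\leq1.
\end{equation}
Along a path, the product of the factors due to useful splits on lag $j$ is at least the width $w_j$ just after the last of them. So \eqref{eq:width} gives
\[
-\log\rho(A^\tau)\leq R(x)+Cq\iota^3+V.
\]
If $W(A_X)>x$ and $\tau_0<d$, then $\tau=\tau_0$ and $\mu(A^\tau)\leq2/N_0$. By \eqref{eq:kraft} and Markov's inequality, for any $v\geq0$,
\begin{equation}\label{eq:markov}
\pr\{W(A_X)>x,\ \tau_0<d,\ V\leq v\}\leq2\exp\{R(x)-\log N_0+Cq\iota^3+v\}.
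\end{equation}
If $\mtry=p$, every step is strong and $V=0$. This proves (ii).

\emph{Step 3: the number of wasted splits.} In view of \eqref{eq:markov}, part (iii) follows if
\begin{equation}\label{eq:waste}
\pr(V>Cq\iota^2)\leq Ce^{-q\iota^2}.
\end{equation}
Say that a step $n<\tau$ belongs to \emph{stage} $r\in\mathbb Z$ if $e^{-r-1}<W(A^n)\leq e^{-r}$. By \eqref{eq:orders} there are at most $Cq$ stages. In stage $r$, call lag $j$ \emph{active} if $a_jw_j\geq e^{-r}\ell^{-3}$, and \emph{good} if in addition $a_j\geq e^{-r}\ell^{13}$. The set of active lags can only shrink within a stage.

A good lag is among the first $p$, since $a_j>x\geq\eta_0$. It has $w_j\leq\ell^{-13}$, and so $\sigma_j\leq\ell^{-12}$. It also has $u_j\geq e^{-r}\ell^{-4}\geq M\ell^{-5}$. Lemma \ref{lem:split}(i) gives $\Delta_j\geq2M\ell^{-6}$. By \eqref{eq:greedy}, the step is useful whenever some good lag is a candidate.

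Choose an integer $g_0\leq C\iota$ with $(1-c_0)^{g_0}\leq1/d$. Call a step \emph{rich} if there are at least $g_0$ good lags, and \emph{poor} otherwise. A rich step is wasted with conditional probability at most $1/d$. The number $V_1$ of wasted rich steps therefore satisfies $\E e^{V_1}\leq\{1+(e-1)/d\}^d\leq e^2$, and $\pr(V_1>q\iota^2)\leq e^{2-q\iota^2}$.

It remains to count the poor steps. Call a step a \emph{success} if it is strong and $X$ falls in a child whose width along the split lag is at most half that of its parent. Every step is a success with conditional probability at least $c$. At the first poor step of stage $r$, the set $S$ of active lags has at most $g_0+b_r$ elements, where
\[
b_r=|\{j:e^{-r}\ell^{-3}\leq a_j<e^{-r}\ell^{13}\}|.
\]
Consider a strong step of this stage, at that time or later, and let $j$ be its split lag. Apply Lemma \ref{lem:split}(iii) with constant $\theta$ and $M\geq e^{-r-1}/\ell$. It shows that $j$ is within distance $C$ of $S$, and that just before the split
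\[
\ell^{-3}\min(1,e^{-r}/a_j)\leq w_j\leq\min(1,e^{-r}/a_j).
\]
Each such lag can therefore have at most $C\iota$ successes in the stage. Every lag counted by $b_r$ lies in $Q(x\ell^{-8})$ and is counted in at most $C\iota$ stages. Summing over stages, the number of successes at poor steps is at most
\[
C\iota\sum_r(g_0+b_r)\leq Cq\iota^2.
\]
Whether a step is poor is known before it is taken. By comparison with a binomial variable, the number of poor steps exceeds a sufficiently large multiple of $q\iota^2$ with probability at most $e^{-q\iota^2}$. This proves \eqref{eq:waste}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $N=T/k$ and $J=(\log T)^{1/2}$. By \eqref{eq:orders}, $\log(1/\eta)\asymp J$, and $|Q(z)|\asymp J$ whenever $z=\eta e^{o(J)}$.

\emph{Typical leaves.} Let $k_0=\max(k,\lceil e^{J\iota}\rceil)$. Then $\log N_0\geq\log N-J\iota-1$ and $\log(1/\eta_0)\asymp J$. The lags in $Q(\eta_0e^{-\iota^2})$ are at most $CJ\leq p$, so \eqref{eq:hyp} holds. Let $x_0=\eta\exp(C_1\iota^3)$. Then
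\[
\log N-R(x_0)=R(\eta)-R(x_0)\geq|Q(x_0)|C_1\iota^3\geq cC_1J\iota^3.
\]
In particular, $x_0\geq\eta_0$. For a sufficiently large constant $C_1$, Lemma \ref{lem:path}(iii) gives $\pr\{W(A_X)>x_0\}\leq Ce^{-cJ\iota^2}$.

We also have $\pr\{\mu(A_X)<e^{-2J\iota}/N\}\leq e^{-J\iota}$. If $k\geq e^{J\iota}$, this follows from Lemma \ref{lem:path}(i). Otherwise it holds because the tree has at most $T\leq Ne^{J\iota}$ leaves. Put $x=\ell x_0$, and call a leaf $A$ \emph{typical} if
\begin{equation}\label{eq:typical}
M(A)\leq x,\qquad \log\{1/\mu(A)\}\leq\log N+2J\iota.
\end{equation}
We have shown that $A_X$ is typical except with probability at most $\eta^4$.

\emph{Upper bound.} On a typical leaf, $\sum_ju_j\leq\sum_j\min(x,Ce^{-cj})\leq CxJ$. By Lemma \ref{lem:vol},
\[
\E\|T^*_\Lambda-f\|^2=\E\var_{A_X}(f)\leq Cx^2J^2+C\eta^4\leq\eta^2e^{C\iota^3}.
\]
The middle inequality in (i) is Jensen's inequality.

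\emph{Lower bound.} We exhibit one function that is positively correlated with the bias on every typical leaf. Let $K=(\log T)^{1/3}$, and put
\[
y=xe^{-K},\qquad b=xe^{6K},\qquad g=\sum_{i:\,a_i\leq b}(f_i-\E f_i).
\]
Then $\|g\|\leq C\sum_i\min(b,Ce^{-ci})\leq CbJ$.

Let $A$ be typical. We claim that $u_i\geq y$ for some lag with $a_i\leq x$. Otherwise, Lemma \ref{lem:box}(d) with $S=Q(y)$ would give
\[
\log\frac1{\mu(A)}\geq\sum_{a_i>x}\log\frac{a_i}x+\sum_{y<a_i\leq x}\log\frac{a_i}y-C|Q(y)|.
\]
The first sum is $R(x)\geq R(\eta)-|Q(\eta)|\log(x/\eta)\geq\log N-CJ\iota^3$. By geometric memory, at least $cK$ of the $a_i$ lie in $(ye^{K/2},x]$, so the second sum is at least $cK^2$. As $K^2/(J\iota^3)\to\infty$, this contradicts \eqref{eq:typical}. The claim and Lemma \ref{lem:box}(b) give $\var_A(g)\geq cy^2$.

The lags omitted from $g$ are confined to short intervals: for $j\in Q(b)$ we have $\sigma_j\leq x/b=e^{-6K}$. By \eqref{eq:cross},
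\[
|\cov_A(g,f-g)|\leq\sum_{j\in Q(b)}Cu_jM\sigma_j^{1/2}\leq CJx^2e^{-3K}=o(y^2).
\]
Thus $\cov_A(g,f)\geq cy^2$ on every typical leaf. On every leaf, $|\cov_A(g,f)|\leq(\sum_ju_j)^2\leq C$. All trees have the same law, so linearity gives, for every $B$,
\[
\E\langle g,f-\HH^*\rangle=\E\langle g,f-T^*_\Lambda\rangle=\E\cov_{A_X}(g,f)\geq cy^2-C\eta^4\geq cy^2/2.
\]
By the Cauchy--Schwarz inequality,
\[
(\E\|f-\HH^*\|^2)^{1/2}\geq\frac{cy^2}{bJ}=\frac{cxe^{-8K}}J\geq\eta e^{-9K}.
\]
This proves (i).

\emph{The fitted forest.} If $\log k/J\to\infty$, then \eqref{eq:hyp} also holds with $k_0=k$. Lemma \ref{lem:path}(i) and Jensen's inequality give
\[
\E\|\HH-\HH^*\|^2\leq\E\|T_\Lambda-T^*_\Lambda\|^2\leq L/k=o(\eta^4).
\]
Part (ii) follows from (i) and the triangle inequality.
\end{proof}

\section{Proofs of results in Sections \ref{sec:finite} and \ref{sec:any}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
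Put $N=T/k$ and $a=\max_ja_j$. Here $\eta_N\asymp N^{-1/s}$, so $k\eta_N^2\asymp\exp\{\iota^2(s+2)/s\}$, and \eqref{eq:hyp} holds with $k_0=k$. For $\eta_N\leq x\leq a$ we have $q\leq s$ and $R(x)\leq s\log(a/x)$. Since $s\geq2$, integrating the bound of Lemma \ref{lem:path}(ii) gives
\[
\E W(A_X)^2\leq\eta_N^2+CT^{-2}+\frac{e^{C\iota^3}}N\int_{\eta_N}^ax^{1-s}\,dx\leq e^{C\iota^3}N^{-2/s}.
\]
Leaves with $\mu(A)\geq T^{-2}$ have $\var_A(f)\leq s^2\ell^2W(A)^2$. The other leaves have total mass at most $1/T$ and satisfy $\var_A(f)\leq C$. Adding the estimation error $L/k$ from Lemma \ref{lem:path}(i) proves the bound for one tree. Jensen's inequality extends it to the forest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
(i) In each partition, the boxes with $\mu(A)\geq1/(2N)$ have total mass at least $1/2$. Lemma \ref{lem:vol} gives the first bound. Each $T^*_{\Lambda_b}$ is the orthogonal projection of $f$ on a space containing the constants. Therefore
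\[
\|f-\E f\|\,\|f-\HH^*\|\geq\langle f-\E f,f-\HH^*\rangle=\frac1B\sum_{b=1}^B\|f-T^*_{\Lambda_b}\|^2\geq c\eta_N^2.
\]

(ii) Each tree has at most $T/k$ leaves, all in $\mathcal A$. Lemma \ref{lem:conc}(i) and (ii) give $\E\|T_{\Lambda_b}-T^*_{\Lambda_b}\|^2\leq L/k$, with $\mathcal E^c$ handled as in Step 1 of Lemma \ref{lem:path}. Since $L/k=o(\eta_T^4)$ and $\eta_T\leq\eta_{T/k}$, the claim follows from (i).

(iii) We use randomly shifted grids, as in the one-dimensional example of \citet{Arlot2014}. Put $b=\log N$, $\varepsilon=b^3\eta_{N^2}$ and $S=Q(\varepsilon)$. For $j\in S$, let $\delta_j=(\varepsilon/a_j)^{1/2}\leq1$ and let $U_j$ be uniform on $[0,\delta_j]$. Cut lag $j$ at the points of $U_j+\delta_j\mathbb Z$ that lie in $[-b,b]$. Since $R(\varepsilon)\leq2\log N-3|S|\log b$, the number of cells is at most
\[
\prod_{j\in S}(4b/\delta_j)=\exp\{R(\varepsilon)/2+|S|\log(4b)\}\leq N.
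\]
Let $G$ be the set on which $|x^{(j)}|\leq b-1$ for all $j\in S$. For $x\in G$, the cell $A$ containing $x$ has sides $\delta_j$ with midpoints $z_j$, $j\in S$, and
\[
T_\Lambda^*(x)-f(x)=\sum_{j\in S}\phi_j(z_j-x^{(j)})+\sum_{j\in S}\phi_j(\E_AX^{(j)}-z_j)+\sum_{j\notin S}\phi_j(\E_AX^{(j)}-x^{(j)}).
\]
The first sum has mean zero over the shifts. The third has norm at most $C\sum_{j\notin S}a_j\leq C\varepsilon b$.

For the second, recall from the proof of Lemma \ref{lem:box} the law $N(\xi_j,1/\Omega_{jj})$ restricted to $A_j$. Its mean equals $z_j$ when $\xi_j=z_j$, and has derivative at most $C\delta_j^2$ in $\xi_j$. Hence
\[
|\E_AX^{(j)}-z_j|\leq C\delta_j^2\,\E_A(|\xi_j|+|X^{(j)}|+1),
\]
and the second sum has norm at most $C\sum_{j\in S}a_j\delta_j^2\leq C\varepsilon b$ on $G$.

Finally, $\mu(G^c)\leq e^{-cb^2}$, so by the fourth moment bound on $f$ the contribution of $G^c$ is negligible. The average of $T^*_\Lambda$ over the shifts is thus within $C\varepsilon b$ of $f$. By the law of large numbers in $L^2(\mu)$, some finite collection of shifts is within twice this distance.
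\end{proof}

\end{document}
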